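\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\title{Recovering the law of a longitudinal covariate from left-truncated survival data with one measurement per subject}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Studies with delayed entry observe a longitudinal covariate only on subjects who live long enough to be enrolled. This selection has been viewed as an obstacle to learning the population law of the covariate. We show that it supplies information that an unbiased sample would not contain. Consider a proportional hazards model driven by a Gaussian process with unspecified mean and covariance functions. One noisy measurement per subject, with no follow-up and no observed death, identifies the mean, the entire covariance function, the baseline hazard, the regression coefficient and the error variance, provided that the covariance is positive and does not increase as one looks further into the past. The covariance can then be estimated at a logarithmic rate, and polynomial rates are impossible if follow-up is limited to a fixed fraction of the time axis. When survival follow-up can span the whole axis, the shape restriction is unnecessary. One measurement per subject then yields the usual rates of sparse functional data analysis for both the mean and the covariance, and these rates are minimax.
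\end{abstract}

\section{Introduction}

Joint models link a latent covariate trajectory to the hazard of an event. In the formulation of Wulfsohn and Tsiatis (1997), the trajectory is a combination of known functions with normal random coefficients, and it enters a Cox model through its current value. Henderson, Diggle and Dobson (2000) added a stationary Gaussian process, and Yao (2007) used functional principal components. Likelihood asymptotics for right-censored data with finite-dimensional random effects were developed by Zeng and Cai (2005), among others.

When the data are left-truncated and right-censored (LTRC), trajectories that carry a high risk are underrepresented. Su and Wang (2012) studied the joint model in this setting and proposed a modified likelihood for its survival component. They left the longitudinal component unresolved. They concluded that the population mean and covariance of the random effects are not identifiable, and suggested that recovering them might take strong additional assumptions. Likelihoods that account for survivor selection have since been studied for parametric latent distributions [Eriksson, Martinussen and Scheike (2015), Crowther et al.\ (2016), van den Berg and Drepper (2016), B\"ohnstedt et al.\ (2023)]. Aue, H\"ormann and Ofner (2026) treat outcome-dependent dropout for Gauss--Markov processes.

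Without a parametric or Markov model for the trajectory there is a second obstacle, which is present even if nobody dies. Methods for sparse functional data estimate the covariance at $(s,t)$ from subjects measured near both times [Yao, M\"uller and Wang (2005), Li and Hsing (2010)]. With one measurement per subject, they say nothing about correlation. With short follow-up, they reach only a band around the diagonal, and the rest has to be extrapolated [Descary and Panaretos (2019), Delaigle et al.\ (2021)]. Waghmare and Panaretos (2022) showed how demanding this is. For a band made of overlapping squares, the extension is unique only when the whole process is a linear function of one of its segments.

This paper shows that the first obstacle removes the second. A subject enrolled at time $t$ has been selected on the whole trajectory before $t$. The way in which selection distorts the distribution of the current value therefore records how that value is correlated with each earlier one. We make this precise for a Gaussian process with nonparametric mean and covariance.

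Our first result is that a single cross-section of survivors identifies the whole joint model, under a monotonicity condition met by the standard covariance families. Neither repeated measurements nor event times are needed. The second is that the covariance can be estimated from such a cross-section at rate $(\log n)^{-3/4}$ over a Lipschitz class, while no exponent larger than one is attainable. The third concerns a baseline measurement followed by long-term survival follow-up, as in a survey linked to a death registry. In that design no monotonicity is needed, and we find the exact minimax rates for the mean and covariance functions. As a special case, the random effects parameters of Su and Wang (2012) are identifiable when entry times fill the time axis. To our knowledge, a nonparametric covariance function has not previously been identified from one measurement per subject.

Several of the ideas have precedents. Heckman and Honor\'e (1990) showed that selection reveals the correlation of two skills in the normal Roy model, although only one skill is seen for each person. Our first theorem is a result of this kind for a continuum of variables. Elbers and Ridder (1982) recovered a frailty distribution from its selective effect, and Chan (2013) estimated regression effects by comparing covariates in prevalent and incident samples. The use of a tail in which selection vanishes is identification at infinity [Chamberlain (1986)], and the identification of an error variance through nonnormality goes back to Reiers\o l (1950). Our use of Chebyshev polynomials is in the spirit of Wu and Yang (2019).

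Section~\ref{s2} sets up the model and computes the distributions seen among survivors. Section~\ref{s3} defines the estimators and states the three theorems. Examples are given in Section~\ref{s4}, and limitations are discussed in Section~\ref{s5}. The proofs are in the Appendix.

\section{Joint modeling under LTRC with a Gaussian process}\label{s2}

\subsection{The joint models}

Time is scaled to $[0,1]$. In the population, the covariate $X$ is a measurable Gaussian process with mean $\mu(t)$ and covariance $K(s,t)$. Given $X$, the survival time $Y^*$ has hazard
\begin{equation}\label{hazard}
\lambda(t)=\lambda_0(t)\exp\{\beta X(t)\},\qquad 0\le t\le1 .
\end{equation}
The entry time $T^*\in[0,1]$, the potential length of follow-up $U\ge0$ and the error $\varepsilon\sim N(0,\sigma^2)$ are independent of each other and of $(X,Y^*)$. A subject is enrolled only if $Y^*\ge T^*$, and we drop the stars for enrolled subjects. The data are $n$ independent copies of $(T,W,Z,\Delta)$, where
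\[
W=X(T)+\varepsilon,\qquad Z=\min(Y,T+U,1),\qquad \Delta=I(Z=Y).
\]
Thus the covariate is measured once, at entry. The case $U=0$ is a cross-sectional survey, in which only $(T,W)$ is recorded.

The parameter is $\theta=(\beta,\sigma^2,\mu,K,\lambda_0)$, and all five components are unknown, as are the laws of $T^*$ and $U$. We write $\Lambda_0(t)=\int_0^t\lambda_0$, $S(t)=P(Y^*>t)$ and $H=-\log S$.

\subsection{The distribution of the covariate among survivors}

Put
\begin{gather*}
\kappa=\beta K,\qquad \Gamma=\beta^2K,\qquad V(t)=K(t,t)+\sigma^2,\\
\rho(t)=E\lambda(t)=\lambda_0(t)\exp\{\beta\mu(t)+\Gamma(t,t)/2\}.
\end{gather*}
A subscript denotes a section of a kernel, so that $\kappa_t=\kappa(\cdot,t)$. For a bounded function $k$, define
\[
\Phi_t(k)=E\exp\Bigl\{-\int_0^te^{k(u)}\lambda(u)\,du\Bigr\},\qquad
h_t(u;k)=\rho(u)e^{k(u)}\frac{\Phi_t(k+\Gamma_u)}{\Phi_t(k)} .
\]
These depend on $\theta$ only through $(\Gamma,\rho)$, and $S(t)=\Phi_t(0)$.

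Tilting the law of $X$ by $e^{zX(s)}$ adds $zK_s$ to its mean, and hence multiplies $\lambda$ by $e^{z\kappa_s}$. The case $z=\beta$ gives
\begin{equation}\label{deriv}
\frac{\partial}{\partial z}\log\Phi_t(k+zf)\Big|_{z=0}=-\int_0^tf(u)h_t(u;k)\,du,\qquad
\frac{\partial}{\partial t}\log\Phi_t(k)=-h_t(t;k).
\end{equation}
The same device gives the moment generating functions of $W$ among entrants and among deaths. For $s\le t$,
\begin{align}
M_t(z)&:=E(e^{zW}\mid T=t)=e^{z\mu(t)+z^2V(t)/2}\,\frac{\Phi_t(z\kappa_t)}{S(t)},\label{M}\\
D_{s,t}(z)&:=E(e^{zW}\mid T=s,Z=t,\Delta=1)
=e^{z\mu(s)+z^2V(s)/2+z\kappa(s,t)}\,\frac{\Phi_t(z\kappa_s+\Gamma_t)}{\Phi_t(\Gamma_t)}.\label{D}
\end{align}

Formula (\ref{M}) shows where a cross-section stores the covariance. If $\kappa>0$, then $\log\Phi_t(-x\kappa_t)$ behaves for large $x$ like $-\int_0^te^{-x\kappa(u,t)}\rho(u)\,du$. This Laplace transform determines the distribution of the values of $\kappa_t$ under the weight $\rho$. The higher-order terms involve the covariance at all pairs of earlier times, and their exponents overlap with those of the leading term. We shall remove them by induction along the time axis.

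With follow-up there is a more stable route. Let
\[
m_0(t)=E(W\mid T=t),\qquad m_1(s,t)=E(W\mid T=s,Z=t,\Delta=1),
\]
and set $\Psi_t(k)(s)=k(s)-\int_0^t\Gamma(s,u)h_t(u;k)\,du$. From (\ref{deriv}) and the derivatives of (\ref{M}) and (\ref{D}) at $z=0$,
\begin{align}
\rho(t)&=\frac{dH}{dt}(t)\,\frac{\Phi_t(0)}{\Phi_t(\Gamma_t)},\label{e1}\\
\beta\mu(t)&=\beta m_0(t)+\int_0^t\Gamma(t,u)h_t(u;0)\,du,\label{e2}\\
\Psi_t(\Gamma_t)(s)&=\beta\{m_1(s,t)-\mu(s)\},\qquad s\le t.\label{e3}
\end{align}
The functions $H$, $m_0$ and $m_1$ can be estimated directly. At each $t$, (\ref{e3}) is a nonlinear integral equation for $\Gamma_t$. We shall show that it is well posed even when selection is strong.

\section{Minimum distance estimators and asymptotic properties}\label{s3}

We use two estimators. Their parameter sets $\Theta^+$ and $\Theta_r$ depend on a constant $B>1$ and an integer $r\ge1$, and are specified below. Minima need only be attained to within $1/n$.

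The first estimator uses $(T_i,W_i)$ alone. Split $[0,1]$ into $\lceil n^{1/3}\rceil$ equal bins, and let $\hat M_t(z)$ be the average of $e^{zW_i}$ over the subjects who entered in the bin containing $t$. Let $L=\lfloor c_0\sqrt{\log n}\rfloor$, where $c_0>0$ is a small constant depending on $B$, and let $\mathcal Z_L=\{l/L:l\in\mathbb Z,\ |l|\le2L^2\}$. The estimator $\tilde\theta$ minimizes
\[
\sup_t\max_{z\in\mathcal Z_L}|\hat M_t(z)-M_t(z;\theta)|\qquad\text{over }\theta\in\Theta^+ .
\]

The second estimator also uses $(Z_i,\Delta_i)$. With $t_0=1/(4B^2)$, put
\[
\psi(z)=\int_0^{t_0}\log M_t(z)\,dt,\qquad \chi(z)=\int_0^{t_0}\log D_{t,t}(z)\,dt,\qquad |z|\le z_0,
\]
where $z_0$ is a large constant depending on $B$. Write $|f|_t=\sup_{a\le t}|\int_0^af|$. Two collections $(H,m_0,m_1,\psi,\chi)$, the second marked by primes, are compared through
\begin{align*}
d_1&=\|H-H'\|_\infty+\|m_0-m_0'\|_\infty+\|\psi-\psi'\|_\infty+\|\chi-\chi'\|_\infty
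+\sup_t|m_1(\cdot,t)-m_1'(\cdot,t)|_t,\\
d_2&=\sup_{s\le t}|m_1(s,t)-m_1'(s,t)| .
\end{align*}

Estimate $H$ by the Nelson--Aalen estimator for LTRC data, started at time $n^{-1/2}$. Estimate the regression functions $m_0$, $M_t(z)$, $m_1$ and $D_{s,t}(z)$ by least squares with piecewise polynomials of degree less than $r$. The cells are intervals of length $b$, or squares of side $b$ intersected with $\{s\le t\}$, where $1/b$ is an integer. Take $b=b_j\asymp(\log n/n)^{1/(2r+j)}$ for the quantities entering $d_j$, and estimate $\psi$ and $\chi$ by substitution. The estimator $\hat\theta$ minimizes $d_1/b_1^r+d_2/b_2^r$ over $\theta\in\Theta_r$, the distances being taken between these estimates and their values under $\theta$.

We use the following conditions.
\begin{enumerate}
\item[(C1)] The functions $\mu$, $K$ and $\log\lambda_0$ are continuous, and $\beta\ne0$. The density of $T^*$ lies between $1/B$ and $B$ on $[0,1]$.
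\item[(C2)] $K>0$ on $[0,1]^2$, and $u\mapsto K(u,t)$ is nondecreasing on $[0,t]$ for every $t$.
\item[(C3)] The functions $\mu$, $K$ and $\log\lambda_0$, and their derivatives of order less than $r$, are bounded by $B$ and are $B$-Lipschitz. Moreover, $1/B\le|\beta|\le B$, $\sigma^2\le B$ and $K(0,0)\ge1/B$.
\item[(C4)] $P(U\ge1)\ge1/B$.
\end{enumerate}
Let $\Theta_r$ be the set of parameters satisfying C3. Let $\Theta^+$ consist of those in $\Theta_1$ that satisfy C2 with $K\ge1/B$. Finally, put $\|K\|_*=\sup_t\int_0^t|K(u,t)|\,du$.

\begin{theorem}[Identification from a single cross-section]\label{t1}
If two parameters satisfy \textup{C1} and \textup{C2} and give the same conditional distribution of $W$ given $T$, then they have the same $\beta$, $\sigma^2$, $\mu$, $K$ and $\lambda_0$.
\end{theorem}

Since the density of $T^*$ is proportional to that of $T$ divided by $S$, the cross-section also identifies the law of $T^*$ and the fraction $P(Y^*<T^*)$ of the population lost to truncation.

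\begin{theorem}[Estimation with short or no follow-up]\label{t2}
Assume \textup{C1}.

\textup{(i)} Uniformly over $\Theta^+$, every component of $\tilde\theta$ is consistent in the supremum norm, and for some $c>0$,
\begin{align*}
\|\tilde\mu-\mu\|_\infty+\|\tilde S-S\|_\infty&=O_p\bigl(\exp\{-c(\log n)^{3/4}\}\bigr),\\
|\tilde\beta-\beta|+\|\tilde K-K\|_*&=O_p\bigl((\log n)^{-3/4}\bigr).
\end{align*}

\textup{(ii)} Suppose that $U\le u_0$ for a constant $u_0<1$, that $B$ is large enough, and that $\gamma>r$. Then every sequence of estimators $\check K$ satisfies
\[
\liminf_{n\to\infty}\ \sup_{\theta\in\Theta^+\cap\Theta_r}P_\theta\{\|\check K-K\|_*\ge(\log n)^{-\gamma}\}\ge1/2 .
\]
This remains true if $X$ is also observed without error throughout $[T,Z]$.
\end{theorem}

The next theorem does not assume C2. The covariance may oscillate and change sign.

\begin{theorem}[Minimax rates with survival follow-up]\label{t3}
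Under \textup{C1}, \textup{C3} and \textup{C4}, the law of $(T,W,Z,\Delta)$ determines $\theta$. Uniformly over $\Theta_r$,
\begin{align*}
\|\hat\mu-\mu\|_\infty+|\hat\beta-\beta|+|\hat\sigma^2-\sigma^2|&=O_p\bigl((\log n/n)^{r/(2r+1)}\bigr),\\
\|\hat K-K\|_\infty+\|\hat\Lambda_0-\Lambda_0\|_\infty&=O_p\bigl((\log n/n)^{r/(2r+2)}\bigr).
\end{align*}
If $B$ is large enough, the rates for $\mu$ and $K$ are minimax: for neither function can any estimator replace $O_p$ by $o_p$ uniformly over $\Theta_r$.
\end{theorem}

For $r=2$, these are the uniform rates that Li and Hsing (2010) obtained for sparse functional data with repeated measurements and with neither truncation nor death.

\section{Examples}\label{s4}

\emph{Linear mixed models.} Let $X(t)=g(t)A$, where $A$ is normal and the known functions in $g$ are Lipschitz and linearly independent. Then $(\mu,K)$ determines the mean and covariance of $A$. If $\var X(0)>0$ and $\log\lambda_0$ is Lipschitz, Theorem~\ref{t3} shows that they are identifiable under C1 and C4. The contrary conclusion of Su and Wang (2012) was drawn from score equations that involve the moments of $A$ in the truncated population. Those moments are themselves functions of the population parameters, so the equations do not imply a loss of identifiability. For $X(t)=A_0+A_1t$ with $\var A_0>0$ and $\cov(A_0,A_1)\ge0$, condition C2 holds and no follow-up is needed.

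\emph{Processes of infinite rank.} Condition C2 holds for every positive stationary covariance that is nonincreasing in the lag, including the Ornstein--Uhlenbeck, Mat\'ern and squared exponential families. It also holds for Brownian motion and integrated Brownian motion with an independent random intercept, and it is preserved by sums and products of covariances. The analyst need not know which family applies.

\emph{Monotonicity cannot simply be dropped from Theorem~\ref{t1}.} Take $\lambda_0=\beta=1$ and $X_\pm=A_0+A_1g_\pm$, with $A_0,A_1$ independent standard normal. Let $g_\pm(u)$ equal $\frac12\sin(6\pi u)$ on $[0,\frac13]$, zero on $[\frac13,\frac23]$, and $\pm(u-\frac23)$ on $[\frac23,1]$. The two covariances are positive and distinct. Suppose that $U\le\frac13$. An entrant before time $\frac13$ is followed only while $X_+=X_-$. For later entrants, the cumulative hazard over $[0,\frac13]$ is an even function of $A_1$, so replacing $A_1$ by $-A_1$ exchanges the two models. The observations therefore have the same law.

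\section{Conclusions and discussion}\label{s5}

In the Gaussian joint model, the population law of a longitudinal covariate can be recovered from left-truncated data without a basis for the trajectories and without repeated measurements. Mortality takes the place of the second measurement. The length of follow-up decides whether the covariance is estimable at a polynomial or only at a logarithmic rate.

Normality of the process and the form of (\ref{hazard}) are identifying assumptions here. If $\beta=0$, a cross-section reveals only $\mu$ and $V$. If the hazard is quadratic in $X$, as in Woodbury and Manton (1977), the survivors remain Gaussian, and a cross-section again yields only two functions of time. We also require entry times to fill the time axis.

Several questions remain open. For Lipschitz covariances, Theorem~\ref{t2} places the optimal exponent of $\log n$ between $3/4$ and $1$ without determining it. We do not claim that the rate for $\mu$ in Theorem~\ref{t2}, or any of the rates for $\beta$, $\sigma^2$, $S$ and $\Lambda_0$, is optimal. The estimators use $B$ and $r$, and we have not studied their computation or finite-sample behavior.

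\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{equation}{0}

A prime marks a quantity computed under a second parameter $\theta'$, and a dot marks a derivative. The letters $C$ and $c$ denote positive constants that may change from line to line. They are uniform over the parameter set in use, except in the proof of Theorem~\ref{t1}, where they may depend on $\theta$ and $\theta'$.

\subsection{Preliminaries and inversion of the cumulant expansion}

If $\|k\|_\infty\le a$, Jensen's inequality gives $\exp(-Ce^a)\le\Phi_t(k)\le1$. By (\ref{deriv}), $\Phi_t(k)$ is Lipschitz in $t$ and in $k$ on this set, with constant $Ce^a$. Differentiating the definition of $h_t$ gives
\begin{equation}\label{Q}
\begin{split}
(Q_kf)(u)&:=\frac{\partial}{\partial z}h_t(u;k+zf)\Big|_{z=0}\\
&=h_t(u;k)\Bigl[f(u)-\int_0^t\{h_t(v;k+\Gamma_u)-h_t(v;k)\}f(v)\,dv\Bigr].
\end{split}
\end{equation}
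Along the path $(\Gamma^y,\rho^y)=(1-y)(\Gamma,\rho)+y(\Gamma',\rho')$, $0\le y\le1$, and for piecewise continuous $k$,
\begin{equation}\label{kahane}
\begin{split}
\frac{\partial}{\partial y}\log\Phi^y_t(k)={}&-\int_0^t(\rho'-\rho)(u)\frac{h^y_t(u;k)}{\rho^y(u)}\,du\\
&+\frac12\int_0^t\!\!\int_0^t(\Gamma'-\Gamma)(u,v)\,h^y_t(u;k)\,h^y_t(v;k+\Gamma^y_u)\,du\,dv .
\end{split}
\end{equation}
This is the interpolation formula of Kahane (1985). It follows by Gaussian integration by parts when the integral in $\Phi_t$ is replaced by a Riemann sum, and the sums converge in mean square. In particular, $M_t(z;\theta)$ is jointly continuous when $\theta$ is given the uniform topology.

Since $E\prod_i\lambda(u_i)=\prod_i\rho(u_i)\exp\{\sum_{i<l}\Gamma(u_i,u_l)\}$, the joint cumulant of $\lambda(u_1),\dots,\lambda(u_j)$ is $c_j(u)\prod_i\rho(u_i)$, where
\[
c_j(u)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{I\in\pi}\exp\Bigl\{\sum_{i<l;\ i,l\in I}\Gamma(u_i,u_l)\Bigr\}
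\]
and $\pi$ runs over the partitions of $\{1,\dots,j\}$. Thus $c_1=1$ and $c_2(u,v)=e^{\Gamma(u,v)}-1$. Define signed measures $\nu_{t,j}$ by
\begin{equation}\label{nu}
\int\phi\,d\nu_{t,j}=\frac{(-1)^j}{j!}\int_{[0,t]^j}\phi\Bigl(\sum_{i=1}^j\kappa(u_i,t)\Bigr)c_j(u)\prod_{i=1}^j\rho(u_i)\,du .
\end{equation}
If $\kappa\ge\kappa_0>0$, then $\nu_{t,j}$ is supported in $[j\kappa_0,\infty)$, so $\nu_t=\sum_j\nu_{t,j}$ is well defined on bounded sets. Here and below, $\kappa_0$ and $\bar\kappa$ denote constants.

\begin{lemma}\label{l1}
Suppose that $\kappa_0\le\kappa,\kappa'\le\bar\kappa$ with $\kappa_0>0$, and that $\rho,\rho',|\Gamma|,|\Gamma'|\le\bar\kappa$. Fix $t$, and suppose that for a sufficiently large integer $L$,
\[
|\log M_t(-l/L)-\log M_t'(-l/L)|\le e^{-L^2},\qquad l=L^2,\dots,2L^2 .
\]
Then
\begin{equation}\label{gauss}
|\mu(t)-\mu'(t)|+|V(t)-V'(t)|+|H(t)-H'(t)|\le\exp(-cL^{3/2}),
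\end{equation}
and, for every $1$-Lipschitz function $\phi$ on $[0,\infty)$ that vanishes on $[3\bar\kappa,\infty)$,
\begin{equation}\label{lip}
\Bigl|\int\phi\,d(\nu_t-\nu_t')\Bigr|\le CL^{-3/2}.
\end{equation}
The constants and the threshold for $L$ depend only on $\kappa_0$ and $\bar\kappa$.
\end{lemma}

\begin{proof}
\emph{Step} 1. \emph{Reduction to a moment problem.}
For $x>0$, let $\xi=\int_0^te^{-x\kappa(u,t)}\lambda(u)\,du$. Expand $a\mapsto\log Ee^{-a\xi}$ about $0$ by Taylor's theorem and evaluate at $a=1$. The $j$th term is $\int e^{-xy}\nu_{t,j}(dy)$.

The $J$th derivative at $a$ is, up to sign, the $J$th cumulant of $\xi$ under the law tilted by $e^{-a\xi}$. By H\"older's inequality and $\sum_\pi(|\pi|-1)!\le J^J$, its absolute value is at most $J^J$ times the tilted $J$th moment. That moment is at most $E\xi^J$, because the tilt is decreasing in $\xi$. Hence there is a constant $A$ such that $\nu_{t,j}$ has total variation at most $e^{Aj^2}$ and
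\[
\Bigl|\log\Phi_t(-x\kappa_t)-\sum_{j<J}\int e^{-xy}\nu_{t,j}(dy)\Bigr|\le e^{AJ^2-J\kappa_0x}.
\]

Take $J=\lfloor\kappa_0L/(4A)\rfloor$ and $\omega=\sum_{j<J}(\nu_{t,j}-\nu'_{t,j})$. Then $\omega$ is supported in $[\kappa_0,\infty)$, and for large $L$,
\begin{equation}\label{tv}
\int e^{-Ly/3}|\omega|(dy)\le2\sum_{j\ge1}e^{-j\kappa_0L/12}\le1 .
\end{equation}
Put $N=L^2$, $\zeta=e^{-y/L}$ and
\[
q(x)=(H-H')(t)-x(\mu-\mu')(t)+x^2(V-V')(t)/2 .
\]
By (\ref{M}) and the hypothesis, there is a constant $a_1>0$ such that
\[
\Bigl|q(l/L)+\int\zeta^l\,\omega(dy)\Bigr|\le e^{-2a_1N},\qquad N\le l\le2N .
\]

For a polynomial $P$, let $\|P\|=\max_{[0,1]}|P|$. We use three classical facts [DeVore and Lorentz (1993)].
\begin{itemize}
\item Bernstein's bound gives $|P|\le(3+\sqrt8)^{\deg P}\|P\|$ on the unit circle. Hence the absolute values of the coefficients of $P$ sum to at most $12^{\deg P}\|P\|$.
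\item Markov's inequality gives $\|\dot P\|\le2(\deg P)^2\|P\|$.
\item By Jackson's theorem, an even $2\pi$-periodic function with Lipschitz constant $a$ lies within $Ca/m$ of a cosine polynomial of degree $m$.
\end{itemize}
Let $N_1=\lfloor a_2N\rfloor$, with the constant $a_2>0$ so small that $2N_1\le N$ and $12^{2N_1}\le e^{a_1N}$. Let $q_i$ be the $i$th forward difference of $q$ at $L$ with step $1/L$, so that $q(L+i/L)=q_0+iq_1+i(i-1)q_2/2$. Taking linear combinations of the moment inequalities, we obtain, whenever $\deg P\le2N_1$,
\begin{equation}\label{mom}
\Bigl|P(1)q_0+\dot P(1)q_1+\tfrac12\ddot P(1)q_2+\int\zeta^NP(\zeta)\,\omega(dy)\Bigr|\le e^{-a_1N}\|P\| .
\end{equation}

\emph{Step} 2. \emph{The quadratic part.}
Let $\zeta_0=e^{-\kappa_0/L}$, let $\mathcal T$ be the Chebyshev polynomial of degree $N_1$, and put $P_0(\zeta)=\mathcal T(2\zeta/\zeta_0-1)/\mathcal T(2/\zeta_0-1)$. Then $P_0(1)=\|P_0\|=1$. The denominator is at least $\frac12\exp(cN_1/\sqrt L)$, so $|P_0|\le\exp(-cL^{3/2})$ on $[0,\zeta_0]$.

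Apply (\ref{mom}) to $(\zeta-1)^2P_0$, $(\zeta-1)P_0$ and $P_0$, in that order. Each integral is at most $\exp(-cL^{3/2})$ in absolute value, by (\ref{tv}). The derivatives at $1$ are bounded by powers of $L$, by Markov's inequality. This bounds $|q_2|$, $|q_1|$ and $|q_0|$ in turn by $\exp(-cL^{3/2})$, and (\ref{gauss}) follows.

\emph{Step} 3. \emph{Lipschitz test functions.}
Write $\zeta=\cos^2(\vartheta/2)$ with $0\le\vartheta\le\pi$. For $y\le3\bar\kappa$ we have $dy/d\vartheta=L(e^{y/L}-1)^{1/2}\le C\sqrt L$. Thus $\phi$ is $C\sqrt L$-Lipschitz in $\vartheta$. Jackson's theorem gives a polynomial $P_1$ of degree at most $N_1$ with
\[
\sup_{y\ge0}|P_1(\zeta)-\phi(y)|\le CL^{-3/2}.
\]

To cancel the factor $\zeta^N$, let $N_2=\lceil(12\bar\kappa+1)L\rceil$ and
\[
P_2(\zeta)=\sum_{i=0}^{N_2}\binom{N+N_2}{i}(1-\zeta)^i\zeta^{N_2-i}.
\]
Then $\zeta^NP_2(\zeta)$ is the probability that a binomial variable with parameters $N+N_2$ and $1-\zeta$ does not exceed $N_2$. The mean of that variable is at most $2Ly$. Therefore $0\le\zeta^NP_2\le1$, and Chernoff's bound gives $\zeta^NP_2\ge1-e^{-L}$ for $y\le3\bar\kappa$. Also,
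\[
P_2(\zeta)\le\sum_{i\le N_2}(2Ly)^i/i!\le4^{N_2}e^{Ly/2}.
\]
Hence $\zeta^NP_2\le e^{-L-Ly/3}$ for $y$ beyond some constant $\bar y\ge3\bar\kappa$.

It follows that $P=P_1P_2$ satisfies $|\phi-\zeta^NP|\le CL^{-3/2}$ on $[0,\bar y]$ and $|\phi-\zeta^NP|\le Ce^{-L-Ly/3}$ on $[\bar y,\infty)$. Since $|\omega|([0,\bar y])\le C$, (\ref{tv}) yields
\[
\int|\phi-\zeta^NP|\,d|\omega|\le CL^{-3/2}.
\]
Finally, $\deg P\le2N_1$ and $\|P\|\le C(N+N_2+1)^{N_2}\le e^{CL\log L}$. By (\ref{mom}), Step 2 and Markov's inequality, $|\int\zeta^NP\,d\omega|\le\exp(-cL^{3/2})$. As $\omega=\nu_t-\nu'_t$ on $[0,3\bar\kappa]$ for large $L$, this proves (\ref{lip}).
\end{proof}

\subsection{Proof of identification from a cross-section}

Let $\theta$ and $\theta'$ be as in Theorem~\ref{t1}. By continuity, $M_t(z)=M_t'(z)$ for all $t$ and $z$. The proof has four steps.

\emph{Step} 1. \emph{The sign of $\beta$.}
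Suppose that $\beta>0$, so that $\kappa\ge\kappa_0>0$, and take $t=1$. As $x\to\infty$, $\Phi_t(-x\kappa_t)\to1$. By Jensen's inequality, $\int_0^1\lambda\ge e^\xi$, where $\xi=\int_0^1\log\lambda$ is normal. Hence, for large $x$,
\[
\Phi_t(x\kappa_t)\le P(\xi<-\kappa_0x/2)+\exp(-e^{\kappa_0x/2})\le e^{-cx^2}.
\]
By (\ref{M}), $\log M_1(x)-\log M_1(-x)$ tends to $-\infty$. If $\beta<0$, it tends to $+\infty$ by symmetry. So $\beta$ and $\beta'$ have the same sign, and after changing the signs of $X$ and $W$ if necessary, both are positive.

\emph{Step} 2. \emph{The mean, the total variance and $\nu_t$.}
Let $\kappa_0>0$ be a common lower bound for $\kappa$ and $\kappa'$. Letting $L\to\infty$ in Lemma~\ref{l1} gives $\mu=\mu'$, $V=V'$ and $\nu_t=\nu_t'$, the last because $\bar\kappa$ may be taken arbitrarily large. For $t>0$, the left endpoint of the support of $\nu_t$ is $\kappa(0,t)$. Thus $\kappa(0,\cdot)=\kappa'(0,\cdot)$.

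\emph{Step} 3. \emph{The induction step.}
Choose $\eta$, with $1/\eta$ an integer, so that $\kappa$ and $\kappa'$ each vary by at most $\kappa_0/8$ on every square of side $\eta$. Put
\[
R(t)=\int_0^t\rho(u)\,du,\qquad G_t(y)=\int_0^tI\{\kappa(u,t)\le y\}\rho(u)\,du=-\nu_{t,1}([0,y]).
\]
Let $\mathcal I(a)$ be the statement that $R=R'$ on $[0,a]$ and that $\kappa(u,t)=\kappa'(u,t)$ whenever $u\le a\wedge t$. Step 2 gives $\mathcal I(0)$. We show that $\mathcal I(a)$ implies $\mathcal I(a+\eta)$, provided that $a=0$ or $\beta=\beta'$.

Fix $t>a$ and let $y_a=\kappa(a,t)=\kappa'(a,t)$. If $j\ge2$ and $\sum_{i\le j}\kappa(u_i,t)<y_a+\kappa_0$, then each $\kappa(u_i,t)<y_a$, and so each $u_i<a$ by C2. The same holds under $\theta'$. By (\ref{nu}) and $\mathcal I(a)$, the measures $\nu_{t,j}$ and $\nu'_{t,j}$ therefore agree on $[0,y_a+\kappa_0)$ for every $j\ge2$. When $a=0$, both vanish there. Consequently,
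\[
G_t(y)=G_t'(y)\qquad\text{for }y<y_a+\kappa_0 .
\]
If $t\le a+\eta$, the choice $y=y_a+\kappa_0/2$ gives $R(t)=R'(t)$. For any $t>a$ and $0<u\le(a+\eta)\wedge t$, monotonicity and $\rho>0$ give
\[
\kappa(u,t)=\inf\{y:G_t(y)\ge R(u)\}<y_a+\kappa_0,
\]
and likewise under $\theta'$. This proves $\mathcal I(a+\eta)$.

\emph{Step} 4. \emph{The value of $\beta$ and the conclusion.}
Step 3 with $a=0$ gives $\mathcal I(\eta)$. Put $y_0=\kappa(0,\eta)\ge\kappa_0$. The measures $\nu_{\eta,1}$, $\nu_{\eta,2}$ and $\sum_{j\ge3}\nu_{\eta,j}$ are supported in the disjoint sets
\[
[y_0,y_0+\kappa_0/8],\qquad[2y_0,2y_0+\kappa_0/4],\qquad[3y_0,\infty),
\]
and so are their primed versions. Hence $\nu_{\eta,2}$ and $\nu'_{\eta,2}$ have the same total mass. That mass is
\begin{equation}\label{mass}
\frac12\int_0^\eta\!\!\int_0^\eta\{e^{\beta\kappa(u,v)}-1\}\rho(u)\rho(v)\,du\,dv ,
\end{equation}
which is strictly increasing in $\beta$ for fixed $\kappa$ and $\rho$. Thus $\beta=\beta'$.

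Repeating Step 3 now gives $\kappa=\kappa'$ and $\rho=\rho'$. The identities $K=\kappa/\beta$, $\sigma^2=V(t)-K(t,t)$ and $\lambda_0(t)=\rho(t)e^{-\beta\mu(t)-\Gamma(t,t)/2}$ complete the proof of Theorem~\ref{t1}. \qed

\subsection{Proof of the rates with short or no follow-up}

Steps 1--3 prove part (i) of Theorem~\ref{t2}, and Step 4 proves part (ii).

\emph{Step} 1. \emph{Consistency.}
For $|z|\le2L$, (\ref{M}) shows that $M_t(2z)\le e^{CL^2}$ and that $M_t(z)$ is $e^{CL^2}$-Lipschitz in $t$. Jensen's inequality gives $M_t(z)\ge e^{-CL}$. With probability tending to one, every bin holds at least $cn^{2/3}$ subjects. Given such entry times, $\hat M_t(z)$ has bias and standard deviation at most $n^{-1/3}e^{CL^2}$.

Take $c_0$ small. By Chebyshev's inequality and a union bound over the bins and $\mathcal Z_L$, the maximal error of $\hat M$ exceeds $n^{-1/7}$ with probability at most $CL^2e^{CL^2}n^{-1/21}\to0$. Thus, with probability tending to one, $\theta'=\tilde\theta$ satisfies
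\begin{equation}\label{close}
\sup_t\max_{z\in\mathcal Z_L}|\log M_t(z)-\log M_t'(z)|\le3n^{-1/7}e^{CL}\le e^{-L^2}.
\end{equation}

The set $\Theta^+$ is compact in the uniform topology. If pairs $(\theta,\theta')$ satisfy (\ref{close}) along a sequence $L\to\infty$, the two members of any limit pair have the same function $M$, and so are equal by Theorem~\ref{t1}. Hence (\ref{close}) forces the distance between $\theta$ and $\theta'$ to zero, uniformly over $\Theta^+$. This proves consistency.

We may now assume that $\beta,\beta'>0$ and $\|\kappa-\kappa'\|_\infty\le\kappa_0/8$, where $\kappa_0=B^{-2}$. Lemma~\ref{l1} applies for every $t$, and (\ref{gauss}) gives the rates for $\mu$ and $S$.

\emph{Step} 2. \emph{A quantitative induction step.}
Choose $\eta$ as before, now depending only on $B$. Let $\mathcal J(a)$ be the statement
\[
\sup_{u\le a}|R(u)-R'(u)|+\sup_t\int_0^{a\wedge t}|\kappa-\kappa'|(u,t)\,du\le CL^{-3/2}.
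\]
Assume $\mathcal J(a)$, and assume that $a=0$ or $|\beta-\beta'|\le CL^{-3/2}$. Fix $t>a$ and put $y_a=\min\{\kappa(a,t),\kappa'(a,t)\}$. Let $\phi$ be $1$-Lipschitz and vanish on $[y_a+\kappa_0,\infty)$.

As before, for $j\ge2$ the integral (\ref{nu}) can be restricted to $[0,a]^j$ under both parameters, and only a bounded number of $j$ contribute. In this integral, replace $\kappa_t$ by $\kappa_t'$, then $\Gamma$ by $\Gamma'$, and then each factor $\rho$ by $\rho'$. By $\mathcal J(a)$, each replacement changes its value by at most $CL^{-3/2}$. For the factors $\rho$, this follows by integration by parts, since the rest of the integrand is Lipschitz in each variable.

Thus (\ref{lip}) also holds for the terms with $j=1$ alone. Since $\int\phi\,d\nu_{t,1}=\int\dot\phi\,G_t\,dy$, taking the supremum over $\phi$ gives
\begin{equation}\label{G}
\int_0^{y_a+\kappa_0}|G_t-G_t'|\,dy\le CL^{-3/2}.
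\end{equation}

Let $\bar a=(a+\eta)\wedge t$. Both $\kappa_t$ and $\kappa_t'$ are at most $y_a+\kappa_0/4$ on $[0,\bar a]$. If $t\le a+\eta$, then $G_t-G_t'$ equals $R(t)-R'(t)$ for $y\ge y_a+\kappa_0/4$. So (\ref{G}) bounds $|R-R'|$ on $[a,a+\eta]$.

For general $t>a$, let $\ell(y)$ be the length of the interval $\{u\le\bar a:\kappa(u,t)\le y\}$. Then $R\{\ell(y)\}=G_t(y)\wedge R(\bar a)$. Since $\rho\ge c$,
\[
c|\ell(y)-\ell'(y)|\le|G_t(y)-G_t'(y)|+2\sup_{u\le\bar a}|R(u)-R'(u)| .
\]
By monotonicity,
\[
\int_0^{\bar a}|\kappa-\kappa'|(u,t)\,du=\int_0^{y_a+\kappa_0}|\ell-\ell'|\,dy\le CL^{-3/2}.
\]
This proves $\mathcal J(a+\eta)$.

\emph{Step} 3. \emph{The rates for $\beta$ and $K$.}
The statement $\mathcal J(0)$ is trivial, so $\mathcal J(\eta)$ holds. Take $t=\eta$ and $y_0=\min\{\kappa(0,\eta),\kappa'(0,\eta)\}$. Apply (\ref{lip}) to a multiple of a Lipschitz function that equals one on $[2y_0,2y_0+\kappa_0/2]$ and vanishes outside $(2y_0-\kappa_0/2,2y_0+\kappa_0)$. Only $j=2$ contributes, so the values of (\ref{mass}) under $\theta$ and $\theta'$ differ by at most $CL^{-3/2}$.

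By $\mathcal J(\eta)$, replacing $(\kappa',\rho')$ by $(\kappa,\rho)$ in the primed value changes it by at most $CL^{-3/2}$. The derivative of (\ref{mass}) in $\beta$ is at least $c$. Hence $|\beta-\beta'|\le CL^{-3/2}$. A bounded number of repetitions of Step 2 gives $\mathcal J(1)$, and therefore $\|K-K'\|_*\le CL^{-3/2}$.

\emph{Step} 4. \emph{The lower bound.}
Let $\alpha=(1-u_0)/3$, and choose an integer $p$ with $r(1+1/p)<\gamma$. Constants in this step may depend on $\alpha$ and $p$. For a large number $k$, put
\[
\tau(u)=\exp[-\{u(\alpha-u)\}^{-p}],\qquad f(u)=\tau(u)\cos(ku),\qquad0<u<\alpha,
\]
and $f=0$ elsewhere. Let $g\not\equiv0$ be smooth with support in $[1-\alpha,1]$. Take $\lambda_0=\beta=\sigma^2=1$ and
\[
X_\pm(u)=A_0+A_1(1+u)+a\xi\{g(u)\pm f(u)\},\qquad a^2=ck^{-r},
\]
where $A_0,A_1,\xi$ are independent standard normal. For small $c$, both parameters lie in $\Theta^+\cap\Theta_r$. Their covariances satisfy $\|K_+-K_-\|_*\ge ck^{-r}$.

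If the entry time is $t<\alpha$, enrollment and the observation involve the process only on $[0,1-\alpha]$. There the two processes have the same law. If $t\ge\alpha$, the processes coincide on $[t,1]$, and their cumulative hazards at $t$ differ by
\[
\Xi=2\int_0^\alpha e^{A_0+A_1(1+u)}\sinh\{a\xi\tau(u)\cos(ku)\}\,du .
\]
The enrollment probabilities are bounded below. The two laws of one observation are therefore within $CE|\Xi|$ in total variation.

Expand the hyperbolic sine in its power series. For odd $j$, $\cos^j(ku)$ is a convex combination of the functions $e^{imku}$ with $m$ odd. It remains to bound $\int_0^\alpha e^{A_1u}\tau(u)^je^{imku}\,du$.

For $m\ge1$, move the contour to the upper sides of the isosceles triangle with base $[0,\alpha]$ and base angles $\pi/(4p)$. In this triangle, $|\arg\{u(\alpha-u)\}|\le\pi/(4p)$. So $\tau$ is analytic inside it and continuous on its closure. At a point of the new contour at distance $x$ from the nearer endpoint,
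\[
|\tau(u)^je^{imku}|\le\exp(-cx^{-p}-ckx)\le\exp\{-ck^{p/(p+1)}\},
\]
uniformly in $j,m\ge1$. Negative $m$ are handled by conjugation. Hence
\[
|\Xi|\le Ce^{A_0+2|A_1|+|\xi|}\exp\{-ck^{p/(p+1)}\}.
\]

With $k=C(\log n)^{1+1/p}$ and $C$ large, the total variation distance between the two laws of the sample tends to zero. Meanwhile $\|K_+-K_-\|_*>2(\log n)^{-\gamma}$ for large $n$. The sum of the two error probabilities is thus at least $1-o(1)$, which completes the proof of Theorem~\ref{t2}. \qed

\subsection{Stability of the equations with survival follow-up}

In this subsection $\theta,\theta'\in\Theta_1$, and $k,k'$ denote functions whose supremum norms and Lipschitz constants are at most $C$. Put
\[
\delta(t)=|\Gamma_t-\Gamma_t'|_t,\qquad\bar\delta(t)=|\rho-\rho'|_t+\int_0^t\delta(v)\,dv .
\]
Call a function \emph{regular} if its supremum norm and its total variation in each variable separately are at most $C$. For regular $g$, integration by parts gives
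\begin{equation}\label{parts}
|fg|_t\le C|f|_t,\qquad
\Bigl|\int_0^t\!\!\int_0^t(\Gamma-\Gamma')(u,v)g(u,v)\,du\,dv\Bigr|\le C\int_0^t\delta(v)\,dv .
\end{equation}
For the second bound, use the symmetry of $\Gamma-\Gamma'$ to reduce to $u\le v$, and integrate in $u$ first.

\begin{lemma}\label{l2}
We have
\[
|\Phi_t(k)-\Phi'_t(k')|\le C\{|k-k'|_t+\bar\delta(t)\},\qquad
|h_t(\cdot;k)-h_t'(\cdot;k)|_t\le C\bar\delta(t).
\]
\end{lemma}

\begin{proof}
The kernels in (\ref{deriv}) and (\ref{kahane}) are bounded and Lipschitz, so (\ref{parts}) gives the first bound. For the second, note that $\int_0^ah_t(u;k)\,du$ is minus the derivative of $\log\Phi_t(k+zI_{[0,a]})$ at $z=0$. Apply this derivative to (\ref{kahane}). By (\ref{Q}), the kernels that then multiply $\rho'-\rho$ and $\Gamma'-\Gamma$ are regular, uniformly in $a\le t$ and $y$. Now use (\ref{parts}) and integrate over $y$.
\end{proof}

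\begin{lemma}\label{l3}
If $p=\Psi_t(k)-\Psi_t(k')$, then $\sup_{s\le t}|k(s)-k'(s)-p(s)|\le C|p|_t$.
\end{lemma}

\begin{proof}
All functions and inner products are on $[0,t]$. Let $\mathcal G$ be the integral operator with kernel $\Gamma$. For bounded $g$, the normal variable $\xi=\beta\int_0^tg(X-\mu)$ has variance $\langle g,\mathcal Gg\rangle$, and its covariance with $\beta X(s)$ is $\mathcal Gg(s)$. In particular,
\[
\|\mathcal Gg\|_\infty\le C\langle g,\mathcal Gg\rangle^{1/2}.
\]

Let $P_k$ be the law with density $\exp(-\int_0^te^k\lambda)/\Phi_t(k)$ with respect to the population law. Gaussian tilting gives
\[
E_ke^{z\xi}=\exp\{z^2\langle g,\mathcal Gg\rangle/2\}\,\Phi_t(k+z\mathcal Gg)/\Phi_t(k).
\]
The variance of $\xi$ under $P_k$ is therefore $\langle g,\mathcal Gg\rangle-\langle\mathcal Gg,Q_k\mathcal Gg\rangle$.

The density of $P_k$ is at most $C$. So, if $\xi$ is nondegenerate, $\xi/\langle g,\mathcal Gg\rangle^{1/2}$ has a Lebesgue density at most $C$ under $P_k$, and hence has variance at least $c$. Let $Q$ be the average of the operators (\ref{Q}) over the segment from $k'$ to $k$. Averaging the variance bound over this segment gives
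\begin{equation}\label{coercive}
\langle g,\mathcal Gg\rangle-\langle\mathcal Gg,Q\mathcal Gg\rangle\ge c\langle g,\mathcal Gg\rangle .
\end{equation}
This is trivially true if $\xi$ is degenerate.

Given a bounded $f$, put $f_1=(I-\mathcal GQ)f$ and $g=Qf$. Then $f=f_1+\mathcal Gg$ and $g-Q\mathcal Gg=Qf_1$. Take the inner product of the last identity with $\mathcal Gg$. By (\ref{coercive}),
\[
c\langle g,\mathcal Gg\rangle\le\langle\mathcal Gg,Qf_1\rangle\le C\langle g,\mathcal Gg\rangle^{1/2}\|f_1\|_\infty .
\]
Hence $\|\mathcal Gg\|_\infty\le C\|f_1\|_\infty$, and so $\|f\|_\infty\le C\|(I-\mathcal GQ)f\|_\infty$.

Since $p=(I-\mathcal GQ)(k-k')$, the function $f=k-k'-p$ satisfies $(I-\mathcal GQ)f=\mathcal GQp$. By (\ref{Q}), the kernel of $\mathcal GQ$ is regular. Therefore $\|\mathcal GQp\|_\infty\le C|p|_t$, and the lemma follows.
\end{proof}

\begin{lemma}\label{l4}
Let $d_1$ and $d_2$ be the distances of Section~\ref{s3} between $\theta$ and $\theta'$. If $z_0$ is large enough, then
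\begin{align*}
|\beta-\beta'|+|\sigma^2-\sigma'^2|+\|\mu-\mu'\|_\infty&\le Cd_1,\\
\|K-K'\|_\infty+\|\Lambda_0-\Lambda_0'\|_\infty&\le C(d_1+d_2).
\end{align*}
\end{lemma}

\begin{proof}
\emph{Step} 1. \emph{The Euclidean parameters.}
By (\ref{M}) and (\ref{D}),
\[
D_{t,t}(z)=e^{-\sigma^2\beta z}M_t(z+\beta)/M_t(\beta).
\]
This is the shift that underlies the conditional score of Tsiatis and Davidian (2001). It gives
\begin{equation}\label{shift}
\chi(z)=\psi(z+\beta)-\psi(\beta)-t_0\sigma^2\beta z .
\end{equation}
By symmetry, assume that $\beta>0$. The sign of $\beta'$ is arbitrary. On $[0,t_0]^2$ we have $\kappa\ge1/(2B^2)$. By (\ref{deriv}) and (\ref{M}), $\psi$ is a quadratic polynomial plus a function $\psi_1$ with
\[
\dot\psi_1(z)=-\int_0^{t_0}\!\!\int_0^t\kappa(u,t)h_t(u;z\kappa_t)\,du\,dt .
\]
Thus $\dot\psi_1\le-c$ on $[-B,B]$. For $z\le0$, we have $\Phi_t(z\kappa_t)\ge S(t)\ge c$, and so $|\dot\psi_1(z)|\le Ce^{cz}$.

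For a sufficiently large constant $x$, it follows that
\[
F(b)=\psi(b)-2\psi(b-x)+\psi(b-2x)
\]
has $\dot F\le-c$ on $[-B,B]$. Take $z_0\ge2x+B$. By (\ref{shift}), $F(\beta)=\chi(0)-2\chi(-x)+\chi(-2x)$, and the same holds with primes. Hence
\[
c|\beta-\beta'|\le|F(\beta)-F'(\beta')|+|F'(\beta')-F(\beta')|\le4d_1 .
\]
Equation (\ref{shift}) at $z=x$ then gives $|\sigma^2-\sigma'^2|\le Cd_1$.

\emph{Step} 2. \emph{The mean and the integrated covariance.}
The ratio in (\ref{e1}) is Lipschitz in $t$. Equations (\ref{e1}) and (\ref{e2}), together with (\ref{parts}) and Lemma~\ref{l2}, give
\begin{align}
|\rho-\rho'|_t&\le Cd_1+C\int_0^t(\delta+\bar\delta),\label{b1}\\
|\beta\mu(t)-\beta'\mu'(t)|&\le C\{d_1+\delta(t)+\bar\delta(t)\}.\label{b2}
\end{align}
By (\ref{e3}), the function $p_t=\Psi_t(\Gamma_t)-\Psi_t(\Gamma_t')$ equals
\begin{equation}\label{p}
\begin{split}
p_t(s)={}&(\beta m_1-\beta'm_1')(s,t)-(\beta\mu-\beta'\mu')(s)\\
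&+\int_0^t(\Gamma-\Gamma')(s,u)h_t(u;\Gamma_t')\,du+\int_0^t\Gamma'(s,u)(h_t-h_t')(u;\Gamma_t')\,du .
\end{split}
\end{equation}

We bound the four terms in the seminorm $|\cdot|_t$. The first is at most $Cd_1$ by Step 1. The second is at most $C\{d_1+\bar\delta(t)\}$ by (\ref{b2}), because $\bar\delta$ is nondecreasing. The third is at most $C\bar\delta(t)$ by (\ref{parts}). The fourth is at most $C\bar\delta(t)$, even in the supremum norm, by Lemma~\ref{l2}. Lemma~\ref{l3} now yields
\[
\delta(t)\le C|p_t|_t\le C\{d_1+\bar\delta(t)\}.
\]
Combining this with (\ref{b1}) gives $\bar\delta(t)\le Cd_1+C\int_0^t\bar\delta$. By Gronwall's inequality, $\bar\delta(t)$, $\delta(t)$ and $|p_t|_t$ are all at most $Cd_1$. The bound for $\mu$ follows from (\ref{b2}).

\emph{Step} 3. \emph{The covariance.}
Fix $s\le t$. The first, second and fourth terms of (\ref{p}) are at most $C(d_1+d_2)$ in absolute value. In the third term, the integral over $u\le s$ is at most $C\delta(s)\le Cd_1$. By Lemma~\ref{l3},
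\[
|\Gamma-\Gamma'|(s,t)\le C(d_1+d_2)+C\int_s^t|\Gamma-\Gamma'|(s,u)\,du .
\]
Gronwall's inequality in $t$ gives the bound for $\Gamma$, and hence for $K=\Gamma/\beta^2$. The bound for $\Lambda_0$ follows from $\lambda_0(t)=\rho(t)e^{-\beta\mu(t)-\Gamma(t,t)/2}$ and (\ref{parts}).
\end{proof}

\subsection{Proof of the minimax rates with survival follow-up}

Under C1, C3 and C4, the density of $T$ lies between $c$ and $C$. So does the subdensity of $(T,Z)$ on $\{\Delta=1\}$, throughout the triangle $\{s\le t\}$. Subjects at risk at time $t$ fail at rate $dH/dt$, and $P(T<t,Z=1)\ge ct$. The law of the data therefore determines $(H,m_0,m_1,\psi,\chi)$, and Lemma~\ref{l4} gives identifiability.

For the upper bounds, it suffices to show that the preliminary estimates are within $O_p(b_j^r)$ of their true values in $d_j$, for $j=1,2$. The same is then true of the values under $\hat\theta$, and Lemma~\ref{l4} applies.

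\emph{Step} 1. \emph{Smoothness of the regression functions.}
Consider the functions
\[
(t,u_1,\dots,u_j)\mapsto\Phi_t\Bigl(\sum_{i=1}^j a_iK_{u_i}\Bigr),
\]
with $j$ and the $a_i$ bounded. They are Lipschitz and bounded away from zero. By (\ref{deriv}), their first partial derivatives are formed from $\rho$, $K$, first derivatives of $K$ and functions of the same type, by products, exponentials and integration over $[0,t]$. By induction on the order, their derivatives of order less than $r$ are bounded and Lipschitz. By (\ref{M}), (\ref{D}), (\ref{e2}) and (\ref{e3}), the same holds for $m_0$, $m_1$, $M_t(z)$ and $D_{s,t}(z)$, uniformly in $|z|\le z_0$.

\emph{Step} 2. \emph{The preliminary estimates.}
The argument for the regressions is standard [compare Stone (1982)]. Let $j\in\{1,2\}$ be the dimension of the design. With either bandwidth, $nb^j\ge cn^{1/3}$. Bernstein's inequality shows that, with probability tending to one, every cell holds of order $nb^j$ points and its rescaled Gram matrix has eigenvalues between $c$ and $C$. Condition on such a design.

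Each fitted value is a linear combination of $O(nb^j)$ independent responses, with weights $O(1/(nb^j))$, and reproduces polynomials of degree less than $r$. By Step 1, its bias is $O(b^r)$. The variable $e^{z_0|W|}$ has bounded conditional moments of every order. The responses may therefore be truncated at $n^{1/10}$, which changes none of them with probability tending to one and changes their means by $O(1/n)$. Apply Bernstein's inequality on a grid of polynomial size in $z$ and in each cell. Between grid points, the fitted functions have Lipschitz constants bounded by a power of $n$. The uniform error is thus
\[
O_p\bigl[b^r+\{\log n/(nb^j)\}^{1/2}\bigr].
\]
This gives the required bounds for $m_0$, $\psi$ and $d_2$.

Now take $j=2$ and $b=b_1$. Integrate the fitted function, against a bounded deterministic weight, along a segment of the diagonal or a segment on which $t$ is fixed. The result is a linear combination of $O(nb_1)$ responses with weights $O(1/(nb_1))$. The same argument bounds its error, uniformly over the segments and over $z$, by
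\[
O_p[b_1^r+\{\log n/(nb_1)\}^{1/2}]=O_p(b_1^r).
\]
This handles the term of $d_1$ that involves $m_1$. With the weight $1/D_{t,t}(z)$, it also handles the linear term in the expansion of the logarithm in $\chi$. The quadratic remainder is $O_p\{\log n/(nb_1^2)\}=O_p(b_1^{2r-1})=O_p(b_1^r)$.

Finally, Chernoff's bound at dyadic times shows that, with probability tending to one, at least $cnt$ subjects are at risk at every $t\in[n^{-1/2},1]$. The martingale part of the Nelson--Aalen estimator then has predictable variation at most $C\int_{n^{-1/2}}^1(nt)^{-1}dt$. By Lenglart's inequality [Andersen et al.\ (1993)] and $H(n^{-1/2})\le Cn^{-1/2}$, its uniform error is $O_p\{(\log n/n)^{1/2}\}$. This proves the upper bounds.

\emph{Step} 3. \emph{The lower bound for $\mu$.}
We use Theorem 2.5 of Tsybakov (2009) in the following form. Suppose that $\theta_0,\dots,\theta_N$, $N\ge2$, are pairwise at distance at least $2s$, and that the laws of one observation satisfy $n\,\mathrm{KL}(P_i,P_0)\le(\log N)/10$. Then every estimator errs by at least $s$, under one of these parameters, with probability at least an absolute positive constant.

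Split $(\frac12,1)$ into $2N$ intervals $I_i$ of length $b=1/(4N)$. Let $f_i$ be a fixed smooth nonnegative bump of height one, rescaled to have support inside $I_i$. Take $K\equiv1$ and $\beta=\sigma^2=1$. Let $\theta_0$ have $\mu=0$, let $\theta_i$ have $\mu=cb^rf_i$, and put $\lambda_0=e^{-\mu}$ in each case.

The law of $(X-\mu,Y^*)$ is the same under all these parameters. Conditioning on this pair and on $(T,U)$ gives $\mathrm{KL}(P_i,P_0)\le E\mu(T)^2/2\le Cc^2b^{2r+1}$. The choice $b\asymp b_1$, with $c$ small, proves the lower bound for $\mu$.

\emph{Step} 4. \emph{The lower bound for $K$.}
Take $\mu=0$ and $\lambda_0=\beta=\sigma^2=1$. Let $f_0$ be smooth, with values in $[0,1]$, support in $[0,\frac12)$ and $f_0(0)=1$. Put
\[
X=\xi_0f_0+a\sum_{i=1}^{2N}\xi_if_i,\qquad a^2=cb^r .
\]
Under $\theta_0$, the $\xi_i$ are independent standard normal. Under $\theta_i$, $1\le i\le N$, we instead set $\xi_{i+N}=\xi_i$. These parameters lie in $\Theta_r$ for large $B$ and small $c$. Their covariances are pairwise at supremum distance $a^2$.

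The density of an observation is proportional to a factor free of $\theta$ times
\[
E_X\Bigl[\exp\bigl\{-(W-X(T))^2/2\bigr\}\,\lambda(Z)^\Delta\exp\Bigl(-\int_0^Z\lambda\Bigr)\Bigr],
\]
where $E_X$ integrates over the population law of $X$. The supports of the $f_i$ are disjoint, so the expression in brackets factorizes over $i$. For $i\ge1$, its factor is $g_i(\xi_i)$, where
\[
\log g_i(x)=axf_i(T)W-\tfrac12\{axf_i(T)\}^2+\Delta axf_i(Z)-\int_0^Z\{e^{axf_i(u)}-1\}\,du .
\]
Hence $dP_i/dP_0=(1+\varrho_i)/(1+E_0\varrho_i)$, where, for a standard normal $\xi$ and fixed data,
\[
\varrho_i=\frac{\cov\{g_i(\xi),g_{i+N}(\xi)\}}{Eg_i(\xi)\,Eg_{i+N}(\xi)} .
\]

Let $J_i=I(T\in I_i)+\Delta I(Z\in I_i)$, and take $a\le1/10$. Then
\[
|\dot g_i(x)|\le Ca(b+J_i)(1+|W|)e^{a|xW|+2|x|},\qquad Eg_i(\xi)\ge ce^{-|W|}.
\]
The Gaussian Poincar\'e inequality, $\var g_i(\xi)\le E\dot g_i(\xi)^2$, and the Cauchy--Schwarz inequality give
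\[
\varrho_i^2\le Ca^4(b+J_i)^2(b+J_{i+N})^2e^{W^2/10}.
\]

Given $(T,Z,\Delta)$, the law of $X$ has density at most $C(1+e^{X(Z)})$ with respect to its population law. Since $V\le2$, the Cauchy--Schwarz inequality gives $E_0(e^{W^2/10}\mid T,Z,\Delta)\le C$. The bounds on the design densities give $P_0(J_i>0)\le Cb$ and $P_0(J_iJ_{i+N}>0)\le Cb^2$. Thus $E_0\varrho_i^2\le Ca^4b^2$, and
\[
\mathrm{KL}(P_i,P_0)\le\frac{\var_0\varrho_i}{(1+E_0\varrho_i)^2}\le Cc^2b^{2r+2}.
\]
The choice $b\asymp b_2$, with $c$ small, completes the proof of Theorem~\ref{t3}. \qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Andersen, P. K., Borgan, \O., Gill, R. D. and Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer.

Aue, A., H\"ormann, S. and Ofner, M. (2026). Inference for sparsely sampled Gauss--Markov processes under outcome-dependent dropout. arXiv:2609.23617.

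B\"ohnstedt, M., Gampe, J., Caljouw, M. A. A. and Putter, H. (2023). Incorporating delayed entry into the joint frailty model for recurrent events and a terminal event. \emph{Lifetime Data Anal.} \textbf{29} 585--607.

Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. \emph{J. Econometrics} \textbf{32} 189--218.

Chan, K. C. G. (2013). Survival analysis without survival data: Connecting length-biased and case-control data. \emph{Biometrika} \textbf{100} 764--770.

Crowther, M. J., Andersson, T. M.-L., Lambert, P. C., Abrams, K. R. and Humphreys, K. (2016). Joint modelling of longitudinal and survival data: Incorporating delayed entry and an assessment of model misspecification. \emph{Stat. Med.} \textbf{35} 1193--1209.

Delaigle, A., Hall, P., Huang, W. and Kneip, A. (2021). Estimating the covariance of fragmented and other related types of functional data. \emph{J. Amer. Statist. Assoc.} \textbf{116} 1383--1401.

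Descary, M.-H. and Panaretos, V. M. (2019). Recovering covariance from functional fragments. \emph{Biometrika} \textbf{106} 145--160.

DeVore, R. A. and Lorentz, G. G. (1993). \emph{Constructive Approximation}. Springer.

Elbers, C. and Ridder, G. (1982). True and spurious duration dependence: The identifiability of the proportional hazard model. \emph{Rev. Econ. Stud.} \textbf{49} 403--409.

Eriksson, F., Martinussen, T. and Scheike, T. H. (2015). Clustered survival data with left-truncation. \emph{Scand. J. Stat.} \textbf{42} 1149--1166.

Heckman, J. J. and Honor\'e, B. E. (1990). The empirical content of the Roy model. \emph{Econometrica} \textbf{58} 1121--1149.

Henderson, R., Diggle, P. and Dobson, A. (2000). Joint modelling of longitudinal measurements and event time data. \emph{Biostatistics} \textbf{1} 465--480.

Kahane, J.-P. (1985). Sur le chaos multiplicatif. \emph{Ann. Sci. Math. Qu\'ebec} \textbf{9} 105--150.

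Li, Y. and Hsing, T. (2010). Uniform convergence rates for nonparametric regression and principal component analysis in functional/longitudinal data. \emph{Ann. Statist.} \textbf{38} 3321--3351.

Reiers\o l, O. (1950). Identifiability of a linear relation between variables which are subject to error. \emph{Econometrica} \textbf{18} 375--389.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} \textbf{10} 1040--1053.

Su, Y.-R. and Wang, J.-L. (2012). Modeling left-truncated and right-censored survival data with longitudinal covariates. \emph{Ann. Statist.} \textbf{40} 1465--1488.

Tsiatis, A. A. and Davidian, M. (2001). A semiparametric estimator for the proportional hazards model with longitudinal covariates measured with error. \emph{Biometrika} \textbf{88} 447--458.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

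van den Berg, G. J. and Drepper, B. (2016). Inference for shared-frailty survival models with left-truncated data. \emph{Econometric Rev.} \textbf{35} 1075--1098.

Waghmare, K. G. and Panaretos, V. M. (2022). The completion of covariance kernels. \emph{Ann. Statist.} \textbf{50} 3281--3306.

Woodbury, M. A. and Manton, K. G. (1977). A random-walk model of human mortality and aging. \emph{Theor. Popul. Biol.} \textbf{11} 37--48.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.} \textbf{47} 857--883.

Wulfsohn, M. S. and Tsiatis, A. A. (1997). A joint model for survival and longitudinal data measured with error. \emph{Biometrics} \textbf{53} 330--339.

Yao, F. (2007). Functional principal component analysis for longitudinal and survival data. \emph{Statist. Sinica} \textbf{17} 965--983.

Yao, F., M\"uller, H.-G. and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. \emph{J. Amer. Statist. Assoc.} \textbf{100} 577--590.

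Zeng, D. and Cai, J. (2005). Asymptotic results for maximum likelihood estimators in joint analysis of repeated measurements and survival time. \emph{Ann. Statist.} \textbf{33} 2132--2163.
\endgroup

\end{document}
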